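\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FE}{\mathrm{FE}}

\begin{document}

\title{\textbf{The cost of curvature in derivative-free optimization on submanifolds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of function evaluations needed to find an $\epsilon$-critical point on a known closed $d$-dimensional submanifold of $\R^n$ with reach at least $1/\kappa$. The objective can be evaluated exactly anywhere in $\R^n$, its gradient is $L$-Lipschitz and bounded by $G$ on the manifold, and the initial gap is at most $\Delta$. Existing finite-difference methods guarantee $O(d(L+\kappa G)\Delta\epsilon^{-2})$ evaluations. We give a deterministic method which, when tuned with these constants, needs
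\[
O\Big(d\big[1+L\Delta\epsilon^{-2}+(\kappa^2GL)^{1/3}\Delta\epsilon^{-5/3}+(\kappa G\Delta)^{2/3}\epsilon^{-4/3}\big]\Big)
\]
evaluations. Curvature thus leaves the $\epsilon^{-2}$ term. We refine this bound to $O(d(1+\K))$ for an explicit function $\K$ of $n,d,\kappa,L,G,\Delta,\epsilon$. We then prove that $d\K$ is the worst-case complexity of the problem up to a factor polylogarithmic in $d\K$, provided that $d$, $G/\epsilon$ and $\K$ exceed polylogarithmic thresholds. The lower bound holds for randomized algorithms that know the manifold and may evaluate the objective outside it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\M$ be a $d$-dimensional submanifold of $\R^n$ and let $f:\R^n\to\R$ be a smooth function that is accessible only through its values. A basic task of derivative-free Riemannian optimization is to find an $\epsilon$-critical point, that is, a point of $\M$ where the Riemannian gradient has norm at most $\epsilon$. In most applications $\M$ is known explicitly and $f$ is an expensive black box. The cost that we study is therefore the number of evaluations of $f$.

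The usual methods estimate the Riemannian gradient afresh at every iterate, by Gaussian smoothing \cite{LBM} or by finite differences. Taminiau, Massart and Grapiglia \cite{TMG} proved that an adaptive intrinsic finite-difference method needs $O(dL_\M\Delta\epsilon^{-2})$ evaluations. Here $\Delta$ is the initial gap and $L_\M$ is the smoothness constant of $f$ along the retraction, in the sense of \cite{BAC}. They also introduced an extrinsic method, which evaluates $f$ outside $\M$ in order to save retractions. Its bound is $O(d\max\{L_\M,L\}\Delta\epsilon^{-2})$, where $L$ is the Lipschitz constant of $\nabla f$. The constant $L_\M$ mixes the objective with the geometry. If the extrinsic curvature is at most $\kappa$ and $\|\nabla f\|\le G$ on $\M$, then $L_\M\le L+\kappa G$ for the exponential map, and the term $\kappa G$ already appears for a linear function on a sphere. These bounds charge the same price for the known nonlinearity of $\M$ as for the unknown nonlinearity of $f$. We ask what the correct price is.

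The lower bounds that we know of do not answer this question. In Euclidean space, $\Omega(L\Delta\epsilon^{-2})$ gradients are needed in high dimension \cite{CDHS}, and in fact from dimension seven onwards \cite{ZLS}. Xia and Yuan \cite{XY} proved that $\Omega(d\min\{L\Delta,G^2\}\epsilon^{-2})$ exact function values are needed when $d$ is large enough. Deterministic first-order methods on a known convex set are treated in \cite{HMT}. The Euclidean instances can be placed on a manifold, but they only account for the term in $L$. To make curvature costly, the difficulty has to be stored in the shape of $\M$, which the algorithm knows, and in the normal part of $\nabla f$, which an extrinsic method can probe in any direction.

We make two contributions. The first is an extrinsic finite-difference method that retains its past measurements. With tuned parameters it needs
\begin{equation}\label{eq:three}
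O\Big(d\big[1+L\Delta\epsilon^{-2}+(\kappa^2GL)^{1/3}\Delta\epsilon^{-5/3}+(\kappa G\Delta)^{2/3}\epsilon^{-4/3}\big]\Big)
\end{equation}
evaluations, whatever the value of $n$. The term in $\epsilon^{-5/3}$ exceeds the term in $\epsilon^{-2}$ only if $\kappa>L/\sqrt{G\epsilon}$, whereas $\kappa G$ exceeds $L$ as soon as $\kappa>L/G$. For linear objectives the exponent of $1/\epsilon$ drops from $2$ to $4/3$. A version that uses no problem constants also has no curvature in its $\epsilon^{-2}$ term, at the price of lower-order terms that depend on $n$. The gradient estimate is corrected by a least-change update, as in Broyden's method \cite{Broyden} and the gradient sketching of \cite{SEGA}, and it is reset periodically, as in lazy Hessian methods \cite{DCJ}.

The second and main contribution is a matching lower bound. We refine \eqref{eq:three} to $O(d(1+\K))$, with $\K$ given in \eqref{eq:K}, and we show that every randomized algorithm needs $d\K$ evaluations in the worst case, up to polylogarithmic factors. This requires $d$, $G/\epsilon$ and $\K$ to exceed polylogarithmic thresholds, and no other relation between the parameters. The proof stores a long chain of secret directions in a single vector, in the manner of a sparse superposition code \cite{JB}. It then shows that adaptive linear measurements of this vector can reveal the chain only link by link. We borrow hidden directions from \cite{CDHS}, a time coordinate carrying nested wells from \cite{ZLS}, and the gating of each stage by an estimation problem from \cite{XY}.

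Section~\ref{sec:prelim} describes the problem class and states the main theorem. Section~\ref{sec:upper} presents the method and its analysis, and Section~\ref{sec:lower} proves the lower bound.

\paragraph{Notation:} Norms are Euclidean for vectors and operator norms for linear and bilinear maps. The orthogonal projector onto a subspace $W$ is $P_W$. For $x\in\M$, the projector onto the tangent space $T_x\M$ is $P_x$, so that $\grad f(x)=P_x\nabla f(x)$. Constants hidden in $O(\cdot)$ are absolute.

\section{Preliminary material}\label{sec:prelim}

We first fix the problem class and the notion of complexity, and then record three elementary lemmas.

\subsection{Problem assumptions and main result}

Fix integers $1\le d\le n$ and numbers $\kappa,G,\Delta,\epsilon>0$ and $L\ge0$. We minimize $f$ over $\M$, starting from a given $x_0\in\M$, under the following assumptions.

\begin{description}
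\item[A1.] $\M$ is a smooth embedded $d$-dimensional submanifold and a closed subset of $\R^n$. For all $x,y\in\M$,
\[
\|(I-P_x)(y-x)\|\le\frac\kappa2\|y-x\|^2\qquad\text{and}\qquad\|P_x-P_y\|\le\kappa\|x-y\|.
\]
\item[A2.] $f:\R^n\to\R$ has an $L$-Lipschitz gradient, and $\|\nabla f(x)\|\le G$ for all $x\in\M$.
\item[A3.] $f(x_0)-\inf_\M f\le\Delta$.
\end{description}

The first inequality in A1 is equivalent to $\M$ having reach at least $1/\kappa$ \cite[Theorem 4.18]{Federer}, and it implies the second \cite{BLW}. Every compact submanifold satisfies A1 for some $\kappa$.

\begin{definition}\label{def:Q}
The complexity $Q$ is the smallest integer with the following property. For every $\M$ satisfying A1 and every $x_0\in\M$, there is a randomized algorithm such that, for every $f$ satisfying A2 and A3, one of its first $Q$ evaluation points is an $\epsilon$-critical point of $f$ on $\M$ with probability at least $1/2$.
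\end{definition}

The algorithm may depend on $\M$ and on all the parameters. It chooses each evaluation point anywhere in $\R^n$, as a measurable function of the previous exact values and of a random seed. An algorithm that outputs a critical point fits this definition after one more evaluation.

We use the dimensionless quantities
\[
T=\frac{L\Delta}{\epsilon^2},\qquad S=\frac{\kappa\Delta}{\epsilon},\qquad\Gamma=\frac G\epsilon,\qquad\nu=\frac nd,
\]
and we set
\begin{equation}\label{eq:K}
\begin{gathered}
\K=T+\K_1+\K_2,\qquad \K_1=\min\big\{(S\Gamma)^{2/3},\ \nu,\ \Gamma^2\big\},\\
\K_2=\min\big\{(S^2T\Gamma)^{1/3},\ \nu^{1/4}(ST)^{1/2},\ T\sqrt\nu,\ T\Gamma\big\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
For all values of the parameters, $Q=O(d(1+\K))$, and this bound is attained by a deterministic method. Conversely, there are absolute constants $C_0,C_1>0$ such that, with $\Lambda=\log_2(2+d\K)$,
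\[
Q\ge\frac{d\K}{\Lambda^{C_1}}\qquad\text{whenever}\qquad d\ge C_0\Lambda^2,\quad\Gamma\ge\Lambda^{C_1},\quad\K\ge\Lambda^{C_1}.
\]
\end{theorem}

Keeping the first entry of each minimum in \eqref{eq:K} gives \eqref{eq:three}. These entries are the smallest ones when $\nu\ge\Gamma^2$ and $S\le\min\{\Gamma^2,T\Gamma\}$. In that range, and under the conditions of the theorem, \eqref{eq:three} is optimal up to polylogarithmic factors. The other entries describe the effect of a moderate ambient dimension and the saturation at very large curvature.

\subsection{Auxiliary results}

The first lemma gives a variational form of $\K$, which is used in both halves of the proof.

\begin{lemma}\label{lem:var}
For $b\ge1$, let $\nu_b=\min\{\nu,\Gamma^2/b^2\}$. Then
\[
\K_1=\max_{b\ge1}\min\{bS,\ \nu_b\},\qquad\K_2=\max_{b\ge1}\min\{bS,\ T\sqrt{\nu_b}/b\}.
\]
\end{lemma}

\begin{proof}
Let $Z>0$. The smallest $b\ge1$ with $bS\ge Z$ is $b=\max\{1,Z/S\}$, and both $\nu_b$ and $\sqrt{\nu_b}/b$ are nonincreasing in $b$. For this $b$, we have $\nu_b\ge Z$ if and only if $Z\le\nu$, $Z\le\Gamma^2$ and $Z^3\le S^2\Gamma^2$. Likewise, $T\sqrt{\nu_b}/b\ge Z$ if and only if $Z\le T\sqrt\nu$, $Z^2\le ST\sqrt\nu$, $Z\le T\Gamma$ and $Z^3\le S^2T\Gamma$.
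\end{proof}

We apply the extrinsic scheme of \cite{TMG} on an arbitrary subspace $W$. Given an orthonormal basis $w_1,\dots,w_j$ of $W$ and $\sigma>0$, let
\[
g_\sigma(x,W)=\sum_{l=1}^j\frac{f(x+hw_l)-f(x)}{h}\,w_l,\qquad h=\frac{\epsilon}{64\sigma\sqrt j}.
\]

\begin{lemma}[Adapted from \cite{TMG}]\label{lem:fd}
If A2 holds and $\sigma\ge2L$, then $\|g_\sigma(x,W)-P_W\nabla f(x)\|\le\epsilon/256$.
\end{lemma}

\begin{proof}
Each of the $j$ coordinates of the error is at most $Lh/2$ in absolute value.
\end{proof}

The manifolds in the lower bound are graphs, for which A1 is easy to verify.

\begin{lemma}\label{lem:graph}
If $\psi:\R^d\to\R^{n-d}$ is smooth and $\|D^2\psi\|\le\kappa$ everywhere, then its graph satisfies A1.
\end{lemma}

\begin{proof}
Let $x=(p,\psi(p))$ and $y=(p',\psi(p'))$. The distance from $y-x$ to $T_x\M$ is at most $\|\psi(p')-\psi(p)-D\psi(p)(p'-p)\|\le\frac\kappa2\|p'-p\|^2$. A unit vector $(e,D\psi(p)e)\in T_x\M$ is within $\kappa\|p'-p\|$ of $(e,D\psi(p')e)\in T_y\M$. Since the two tangent spaces have the same dimension, $\|P_x-P_y\|=\|(I-P_y)P_x\|\le\kappa\|x-y\|$.
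\end{proof}

\section{An extrinsic finite-difference method with memory}\label{sec:upper}

Algorithm~\ref{alg} maintains an estimate $v_k$ of the ambient gradient. It computes a trial point from a regularized linear model on $\M$, which costs no evaluation of $f$. It then corrects $v_k$ on a subspace of dimension at most $2d+1$ and keeps the other components. The iterations are grouped into cycles of length $m$.

\begin{algorithm}[ht]
\caption{Extrinsic finite-difference method with memory}\label{alg}
\textbf{Step 0.} Choose $\sigma_0>0$ and an integer $m\ge2$. Evaluate $f(x_0)$, and set $\sigma=\sigma_0$, $k=0$.\\
\textbf{Step 1.} If $m\ge n/d$, set $v_k=g_\sigma(x_k,\R^n)$. Otherwise set $v_k=0$.\\
\textbf{Step 2.} Perform Steps 2.1--2.3 $m$ times.\\
\textbf{Step 2.1.} Find $y_k\in\M$ such that $s_k=y_k-x_k$ satisfies
\begin{equation}\label{eq:model}
\ip{v_k}{s_k}+\frac\sigma2\|s_k\|^2\le0,\qquad\|P_{y_k}(v_k+\sigma s_k)\|\le\frac\epsilon8.
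\end{equation}
\textbf{Step 2.2.} With $W_k=T_{x_k}\M+T_{y_k}\M+\R s_k$, set $v_{k+1}=(I-P_{W_k})v_k+g_\sigma(x_k,W_k)$.\\
\textbf{Step 2.3.} If $f(y_k)\le f(x_k)-\frac{\epsilon}{16}\|s_k\|$, set $x_{k+1}=y_k$. Otherwise set $x_{k+1}=x_k$. Set $k:=k+1$.\\
\textbf{Step 3.} If $f(x_{k-m})-f(x_k)<2^{-13}m\epsilon^2/\sigma$, set $\sigma:=2\sigma$. In either case, go to Step 1.
\end{algorithm}

Any nearest point of $\M$ to $x_k-v_k/\sigma$ satisfies \eqref{eq:model}. So does any $\epsilon/8$-critical point of the model that a descent method reaches from $x_k$.

The analysis rests on one observation. A short step rotates the tangent space only slightly. If the estimate was accurate on the old tangent space and is misleading on the new one, then it has a large error in a normal direction contained in $W_k$, and Step 2.2 removes this error. The size of such an error is at least of order
\[
\omega(\sigma)=\max\{\epsilon,\ \sigma/\kappa\}.
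\]

In the next three lemmas we assume A1 and A2, and we consider one cycle with $\sigma\ge2L$. Its iterations are renumbered $0,\dots,m-1$, and we write
\[
e_k=\nabla f(x_k)-v_k,\qquad a_k=\|P_{W_k}e_k\|,\qquad\ell_k=\|x_{k+1}-x_k\|,\qquad\delta=\frac{\epsilon}{256}.
\]

\begin{lemma}\label{lem:budget}
We have $\|P_{x_{k+1}}e_{k+1}\|\le\delta+L\ell_k$ for $0\le k<m$, and
\[
\Big(\sum_{k<m}a_k^2\Big)^{1/2}\le\|e_0\|+\delta\sqrt m+L\sum_{k<m}\ell_k.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fd},
\[
e_{k+1}=(I-P_{W_k})e_k+\zeta_k+\nabla f(x_{k+1})-\nabla f(x_k),\qquad\zeta_k\in W_k,\quad\|\zeta_k\|\le\delta.
\]
The first claim follows because $T_{x_{k+1}}\M\subset W_k$. The first two terms on the right are orthogonal, so $\|e_{k+1}\|\le(\|e_k\|^2-a_k^2+\delta^2)^{1/2}+L\ell_k$. Put $E_k=(\|e_k\|^2+\sum_{j<k}a_j^2)^{1/2}$. The triangle inequality in $\R^2$ gives $E_{k+1}\le(E_k^2+\delta^2)^{1/2}+L\ell_k$. Using it once more, we obtain $E_k\le(\|e_0\|^2+k\delta^2)^{1/2}+L\sum_{j<k}\ell_j$ by induction. Take $k=m$.
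\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $y_k$ is not $\epsilon$-critical, $\|P_{x_k}e_k\|\le\epsilon/32$ and $a_k\le\omega(\sigma)/32$. Then $y_k$ is accepted and $\ell_k>\epsilon/(2\sigma)$.
\end{lemma}

\begin{proof}
We omit the index $k$. We claim that
\begin{equation}\label{eq:two}
\|P_ye\|\le\frac{\epsilon+\sigma\|s\|}{32},\qquad\ip es\le\frac{\epsilon+\sigma\|s\|}{32}\|s\|.
\end{equation}
If $\omega(\sigma)=\epsilon$, this holds because $W$ contains $T_y\M$ and $s$. Otherwise $\kappa a\le\sigma/32$, and \eqref{eq:two} follows from A1 and the identities
\[
P_ye=P_xe+(P_y-P_x)P_We,\qquad\ip es=\ip{P_xe}{s}+\ip{P_We}{(I-P_x)s}.
\]
By \eqref{eq:model} and \eqref{eq:two},
\[
\epsilon<\|P_y\nabla f(y)\|\le\|P_ye\|+\frac\epsilon8+(L+\sigma)\|s\|\le\frac{5}{32}\epsilon+\frac{49}{32}\sigma\|s\|,
\]
so $\sigma\|s\|>\epsilon/2$. Using \eqref{eq:model} and \eqref{eq:two} again,
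\[
f(y)-f(x)\le\ip es-\frac{\sigma-L}{2}\|s\|^2\le\frac{\epsilon-7\sigma\|s\|}{32}\|s\|\le-\frac{\epsilon}{16}\|s\|.\qedhere
\]
\end{proof}

We call $\sigma>0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sigma\ge2L,\qquad\sigma\omega(\sigma)\ge L\epsilon\sqrt m,\qquad\text{and}\qquad\big(m\ge n/d\ \text{ or }\ \omega(\sigma)\sqrt m\ge256G\big).
\end{equation}
Any number larger than an admissible one is admissible.

\begin{lemma}\label{lem:cycle}
If $\sigma$ is admissible and no trial point of the cycle is $\epsilon$-critical, then the cycle decreases $f$ by at least $2^{-13}m\epsilon^2/\sigma$.
\end{lemma}

\begin{proof}
By Step 2.3, it suffices to show that $\sum_k\ell_k\ge m\epsilon/(512\sigma)$. Suppose that this fails, and write $\omega=\omega(\sigma)$. Call $k$ long if $\ell_k>\epsilon/(32\sigma)$. There are fewer than $m/16$ long iterations.

If $k\ge1$ and $k-1$ is not long, Lemma~\ref{lem:budget} gives $\|P_{x_k}e_k\|\le\epsilon/32$. If $k$ is not long either, Lemma~\ref{lem:step} forces $a_k>\omega/32$. This applies to at least $m-1-m/8>m/4$ iterations, so $(\sum_ka_k^2)^{1/2}>\omega\sqrt m/64$.

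On the other hand, Step 1 and \eqref{eq:adm} ensure that $\|e_0\|\le\omega\sqrt m/256$. Lemma~\ref{lem:budget} and \eqref{eq:adm} then give
\[
\Big(\sum_ka_k^2\Big)^{1/2}\le\Big(\frac1{256}+\frac1{256}+\frac1{512}\Big)\omega\sqrt m<\frac{\omega\sqrt m}{64},
\]
a contradiction.
\end{proof}

Let $\FE(\epsilon)$ be the number of evaluations made until $f$ is evaluated at an $\epsilon$-critical point.

\begin{theorem}\label{thm:upper}
Suppose that A1--A3 hold, and let $\sigma_*\ge\sigma_0$ be admissible. Then Algorithm~\ref{alg} satisfies
\[
\FE(\epsilon)\le1+(3d+2)\Big[m\log_2\frac{4\sigma_*}{\sigma_0}+2^{14}\sigma_*\Delta\epsilon^{-2}\Big].
\]
The bracket also bounds the number of subproblems \eqref{eq:model} solved.
\end{theorem}

\begin{proof}
Consider the cycles that precede the first one containing an $\epsilon$-critical trial point. By Lemma~\ref{lem:cycle}, they double $\sigma$ only when $\sigma<\sigma_*$. Thus $\sigma<2\sigma_*$, and at most $\log_2(2\sigma_*/\sigma_0)$ of them double $\sigma$. Each of the others decreases $f$ by at least $2^{-14}m\epsilon^2/\sigma_*$, and no cycle increases $f$. Their number is therefore at most $2^{14}\sigma_*\Delta/(m\epsilon^2)$. It remains to add the last cycle and to note that a cycle uses at most $md+m(2d+2)$ evaluations.
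\end{proof}

\begin{corollary}\label{cor:upper}
Suppose that A1--A3 hold.
\begin{itemize}
\item[(a)] Let $m=\lceil n/d\rceil+1$ and let $\sigma_0>0$ be arbitrary. With $\sigma_*=\sigma_0+2L+m^{1/4}(\kappa L\epsilon)^{1/2}$,
\[
\FE(\epsilon)=O\Big(d(\sigma_0+L)\Delta\epsilon^{-2}+n^{1/4}d^{3/4}(\kappa L)^{1/2}\Delta\epsilon^{-3/2}+n\log\frac{2\sigma_*}{\sigma_0}\Big).
\]
\item[(b)] Let $\sigma_0=256(1+\K)\epsilon^2/\Delta$, $b=\omega(\sigma_0)/\epsilon$ and $m=\lceil2^{16}\nu_b\rceil+1$. Then $\FE(\epsilon)=O(d(1+\K))$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $\sigma_*$ is admissible because $\sigma_*\omega(\sigma_*)\ge\sigma_*^2/\kappa$, and Theorem~\ref{thm:upper} applies.

In (b), we have $b\ge1$ and $bS\ge256(1+\K)>\K$. Lemma~\ref{lem:var} then implies $\nu_b\le\K_1$ and $T\sqrt{\nu_b}/b\le\K_2$. Hence $m=O(1+\K)$ and
\[
\frac{T\sqrt m}{b}\le256\K_2+2T\le\frac{\sigma_0\Delta}{\epsilon^2},
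\]
which is the second condition in \eqref{eq:adm} for $\sigma_0$. The first holds because $T\le\K$. For the third, either $\nu_b=\nu$ and $m\ge n/d$, or $\nu_b=\Gamma^2/b^2$ and $b\epsilon\sqrt m\ge256G$. Apply Theorem~\ref{thm:upper} with $\sigma_*=\sigma_0$.
\end{proof}

Part (a) requires no knowledge of $\kappa$, $L$, $G$ or $\Delta$. Part (b) proves the upper bound in Theorem~\ref{thm:main}.

\section{A matching lower bound}\label{sec:lower}

The proof has three parts. We first build a Euclidean function whose critical points reveal the last of $N$ secret keys. We then approximate it by a linear function on a known graph, and show that finding the last key takes about $dN$ linear measurements. Finally, we use the nonlinearity allowed by $L$ to place many such problems in series.

Throughout this section the conditions of the lower bound in Theorem~\ref{thm:main} are in force. We write $X\lesssim Y$ if $X\le\Lambda^{C}Y$ for an absolute constant $C$, and we set $r=\lfloor d/(8\Lambda)\rfloor$. By taking $C_0$ large, we may assume that $\Lambda$ and $r/\Lambda$ exceed any prescribed absolute constant.

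\subsection{A chain of keys}

Fix a set $\A$ of $\lceil e^{r/8}\rceil$ unit vectors in $\R^r$, called keys, with pairwise inner products at most $1/2$. It can be selected greedily from $\{\pm r^{-1/2}\}^r$, since by Hoeffding's inequality each selected vector excludes a fraction at most $e^{-r/8}$ of this cube. For $a\in\A$ and $y\in\R^r$, define
\[
\hat y=\frac{y}{\sqrt{1+\|y\|^2}},\qquad u_a(y)=10\ip ay-9\sqrt{1+\|y\|^2},\qquad h_a(y)=250\,(1+\ip a{\hat y}).
\]
The sets $\{u_a\ge0\}$ are pairwise disjoint, because $\|a+a'\|\le\sqrt3<1.8$ for distinct keys. The first and second derivatives of $\hat y$, $u_a$ and $h_a$ are $O(1)$, and $0\le h_a\le500$. The function $u_a$ tests whether $y$ points in the direction $a$, and $h_a$ is a hint that pulls $y$ in that direction.

\begin{lemma}\label{lem:register}
Let $g=\hat y-\alpha\nabla u_a(y)-\alpha'\nabla h_a(y)$ with $\alpha,\alpha'\ge0$. Then $\|g\|\ge1/50$ in each of the following cases: (i) $\alpha\ge2$; (ii) $\alpha'\ge1$ and $u_a(y)\le1$.
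\end{lemma}

\begin{proof}
Let $s=\sqrt{1+\|y\|^2}$ and $\zeta=\ip a{\hat y}$, so that $1-\zeta^2\ge1-\|\hat y\|^2=s^{-2}$. We have $\nabla u_a=10a-9\hat y$ and $\nabla h_a=250(a-\zeta\hat y)/s$. Thus $\ip ga\le1-\alpha-250\alpha's^{-3}$. This settles (i), and also (ii) when $s\le5$.

In case (ii) with $s>5$, we have $\zeta\le0.9+0.1/s\le0.92$ and $\|\hat y\|^2\ge0.96$. Moreover,
\[
\ip{\nabla u_a}{a-\hat y}\ge(1-\|\hat y\|)(10-9\|\hat y\|)\ge0,\qquad\ip{\nabla h_a}{a-\hat y}=\frac{250}{s}\Big(1-\zeta^2-\frac{\zeta}{s^2}\Big)\ge0.
\]
Therefore $\ip g{a-\hat y}\le\zeta-\|\hat y\|^2\le-0.04$, while $\|a-\hat y\|\le2$.
\end{proof}

Let $N=2^J$ with $1\le J\le\Lambda$, and let $a_1,\dots,a_N\in\A$. Let $\tau_i$ be the largest power of two dividing $i$. Set $t_0=0$ and $t_i=t_{i-1}+8\tau_i$ for $1\le i\le N$, with $t_{-1}=-\infty$ and $t_i=+\infty$ for $i>N$. For $0\le i\le N+1$, \emph{stage $i$} is the closed interval of $\R$ between $t_{i-1}$ and $t_i$.

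The variable of the chain is $p=(t,y)$, where $t\in\R$ and $y$ consists of blocks in $\R^r$, called registers. Index $i$ uses the register $y[i]$. Two indices $i,i'$ share a register exactly when $\tau_i=\tau_{i'}$ and $i\equiv i'\pmod{4\tau_i}$. There are at most $2J+1$ registers, so $p$ has dimension at most $d/2$. The windows
\[
I_i=(t_{i-\tau_i-1},\ t_{i+\tau_i+1})
\]
of two indices sharing a register are disjoint.

Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $1\le i\le N$, put $u_i=u_{a_i}(y[i])$, $h_i=h_{a_i}(y[i])$ and
\[
\lambda_i=\vartheta\Big(\frac{u_i-1}{\tau_i}\Big),\qquad R_i=2\int_{-\infty}^{u_i}\vartheta(s)\,\vartheta(\tau_i+2-s)\,ds.
\]
By convention, $\lambda_0=1$ and $\lambda_{N+1}=h_0=h_{N+1}=0$. We need the following smooth functions of $t$.
\begin{itemize}
\item Let $\bar w_i$ be the continuous function that vanishes before stage $i$, rises linearly to $1$ during stage $i$, falls linearly to $0$ during stage $i+\tau_i$, and is constant elsewhere. For $i=N$ the fall is omitted. Let $w_i$ and $w$ be the convolutions of $\bar w_i$ and $|t|$ with a fixed smooth even probability density supported in $[-1,1]$.
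\item Let $\chi_i(t)=\vartheta\big(2+(t-t_{i-1})/\tau_i\big)\,\vartheta\big(2+(t_i-t)/\tau_i\big)$. It equals $1$ within distance $1$ of stage $i$.
\item For $0\le i\le N$, let $\eta_i(t)=\vartheta(2-|t-t_i|)$. These functions have disjoint supports.
\end{itemize}
The supports of $w_i$, $\chi_i$, $\eta_{i-1}$ and $\eta_i$ are contained in $I_i$. Finally, let
\[
A_i=2(t_i-t_{i-\tau_i})=8\tau_i(2+\log_2\tau_i).
\]
These are the partial sums of a binary indexed tree \cite{Fenwick}. Given numbers $\gamma_i\in[0,1]$ and $\pi_i\in[0,\Pi]$ for $0\le i<N$, and with $\gamma_N=\pi_N=0$, the chain is
\begin{equation}\label{eq:chain}
F=U-\sum_{i=0}^NF_i,\qquad U=Kw(t)+\sum_{\text{registers }y'}\sqrt{1+\|y'\|^2},
\end{equation}
where $F_0=\eta_0(\gamma_0h_1+\pi_0)$ and
\[
F_i=KA_iw_i\lambda_i+\chi_iR_i+\lambda_i\big[\eta_{i-1}h_{i-1}+\eta_i(\gamma_ih_{i+1}+\pi_i)\big],\qquad1\le i\le N.
\]
Here $K=C_2(J+\Pi)$, with an absolute constant $C_2\ge1$ fixed in the next proof.

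For $i\ge1$, the support of $F_i$ lies in $\{t\in I_i,\ u_i\ge0\}$. Each point therefore belongs to at most $2J+1$ of these supports. The first and second derivatives of $w_i$, $\chi_i$ and $\lambda_i$ are $O(1/\tau_i)$, those of $R_i$ are $O(1)$, and $0\le R_i\le6\tau_i$. Consequently,
\begin{equation}\label{eq:reg}
0\le F_i\le O(KJN),\qquad\|\nabla F_i\|,\ \|\nabla^2F_i\|,\ \|\nabla U\|,\ \|\nabla^2U\|=O(KJ).
\end{equation}
Note also that $U$ is minimal at $p=0$.

\begin{lemma}\label{lem:chain}
If $\|\nabla F(p)\|<1/50$, then either $u_N>N$, or there is $0\le i<N$ with $\eta_i(t)=\lambda_i=1$ and $\gamma_i<1$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of stages that meet $[t-1,t+1]$. It consists of one stage or of two consecutive stages. Let $i\in\mathcal S$ with $1\le i\le N$. Then $\chi_i(t)=1$, and $t$ lies in the window of no other index using $y[i]$. Thus $\nabla_{y[i]}F$ has the form in Lemma~\ref{lem:register}, with $a=a_i$ and
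\[
\alpha\ge\frac{\partial R_i}{\partial u_i}\ge0,\qquad\alpha'=\eta_{i-1}\lambda_{i-1}\gamma_{i-1}+\eta_i\lambda_{i+1}.
\]
If $1\le u_i\le\tau_i+1$, then $\alpha\ge2$, which case (i) excludes. Hence
\begin{equation}\label{eq:binary}
\text{either }u_i<1\text{ and }\lambda_i=0,\qquad\text{or }u_i>\tau_i+1\text{ and }\lambda_i=1.
\end{equation}

Now fix $y$ and consider the piecewise linear function $E(t)=|t|-\sum_jA_j\lambda_j\bar w_j(t)$. Its slope during stage $i$, for $1\le i\le N$, is
\[
1-\frac{1}{8\tau_i}\Big(A_i\lambda_i-\sum_{j:\,j+\tau_j=i}A_j\lambda_j\Big).
\]
The indices in the sum are $j=i-2^l$ with $1\le 2^l<\tau_i$. The intervals $(j-\tau_j,j]$ partition $(i-\tau_i,i-1]$, so the corresponding $A_j$ add up to $A_i-16\tau_i$. The slope is therefore at most $-1$ if $\lambda_i=1$, and at least $1$ if $\lambda_i=0$. The same holds for stages $0$ and $N+1$.

The derivative $\partial_tF$ is $K$ times an average of $E'$ over $[t-1,t+1]$, plus terms involving $\chi_j'$ and $\eta_j'$, whose sum is $O(J+\Pi)$. We choose $C_2$ so that this sum is at most $K-1$ in absolute value. If the $\lambda_i$ with $i\in\mathcal S$ were all equal, we would get $|\partial_tF|\ge1$. Thus $\mathcal S=\{i,i+1\}$ for some $0\le i\le N$, with $\eta_i(t)=1$ and $\lambda_i\ne\lambda_{i+1}$.

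If $\lambda_i=0$ and $\lambda_{i+1}=1$, then $1\le i<N$, and case (ii) of Lemma~\ref{lem:register} applies to $y[i]$, a contradiction. So $\lambda_i=1$ and $\lambda_{i+1}=0$. If $i=N$, then \eqref{eq:binary} gives $u_N>N$. If $i<N$, then $\gamma_i<1$, since otherwise case (ii) applies to $y[i+1]$.
\end{proof}

\subsection{Storing the chain in a single vector}

Let $N$ be a power of two with $\Lambda^3\le N\le\K$. In this subsection we take $\gamma_i=1$ for all $i<N$ and $\Pi=0$. The key $a_1$ is fixed, and $a_2,\dots,a_N$ are independent and uniform in $\A$. Then $U^*=U-F_0$ is deterministic.

Since $h_a$ is affine in $a$, we can write
\[
F_i=\ip{\beta_i}{\phi_{i,a_i}},\qquad\beta_i=(1,a_{i-1},a_{i+1})\in\R^{2r+1},\qquad1\le i\le N,
\]
with $a_0=a_{N+1}=0$. The first component of the map $\phi_{i,a}$ is $F_i$ with $a_{i\pm1}$ replaced by $0$. Its other two blocks are $250\lambda_i\eta_{i-1}\hat y[i-1]$ and $250\lambda_i\eta_i\hat y[i+1]$, where $\hat y[0]=\hat y[N+1]=0$. All three are computed with $a_i=a$. These maps are deterministic. Their norms and derivatives obey the bounds \eqref{eq:reg}, with $KJ=O(\Lambda^2)$. As the sets $\{u_a\ge0\}$ are disjoint, each point lies in the support of $\phi_{i,a}$ for at most $2J+1$ pairs $(i,a)$.

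We compress these exponentially many maps into dimension $D$, and we allow $q$ measurements, where
\[
D=\lceil\Lambda^7\rceil Nr,\qquad q=\lfloor Nr/\Lambda^2\rfloor.
\]
Our conventions ensure that $q\ge2r+1$, $5\sqrt{q/D}<1/2$ and $\max\{D,\K\}\le4^\Lambda\le e^{r/1000}$. Given matrices $V_{i,a}\in\R^{D\times(2r+1)}$, define
\begin{equation}\label{eq:c}
\Phi(p)=\sum_{i=1}^N\sum_{a\in\A}V_{i,a}\phi_{i,a}(p),\qquad c=\sum_{i=1}^NV_{i,a_i}\beta_i+\xi,\qquad F^c=U^*-\ip c\Phi,
\end{equation}
where $\xi\sim\mathcal N(0,\frac NDI_D)$ is independent of the keys. We call the outcome $(a_2,\dots,a_N,\xi)$ \emph{good} if
\begin{equation}\label{eq:good}
\|c\|\le4\sqrt N\qquad\text{and}\qquad\|V_{i,a}^\top c-\mathbf 1_{\{a=a_i\}}\beta_i\|\le40\sqrt{Nr/D}\quad\text{for all }i,a.
\end{equation}

\begin{lemma}\label{lem:dict}
The matrices $V_{i,a}$ can be chosen so that:
\begin{itemize}
\item[(a)] all their singular values lie in $[1/2,2]$;
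\item[(b)] the outcome is good with probability at least $1-e^{-r/2}$;
\item[(c)] for every $i$ and every subspace $W\subset\R^D$ of dimension at most $q$, at most $D^2$ keys $a$ satisfy $\|P_WV_{i,a}\|>5\sqrt{q/D}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take independent $\mathcal N(0,1/D)$ entries. We use the following standard bounds \cite{DS}. The largest singular value of a $j\times l$ standard Gaussian matrix with $j\ge l$ exceeds $\sqrt j+\sqrt l+x$ with probability at most $e^{-x^2/2}$. The same bound holds for the probability that its smallest singular value is below $\sqrt j-\sqrt l-x$, and for the probability that a standard Gaussian vector in $\R^j$ has norm above $\sqrt j+x$.

Except with probability $2e^{-2r}$, the singular values of a given $V_{i,a}$ are within $4\sqrt{r/D}$ of $1$, and then $\|V_{i,a}^\top V_{i,a}-I\|\le12\sqrt{r/D}$. By a union bound, (a) fails with probability at most $e^{-r}$.

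Fix the keys and a pair $(i,a)$. The vector $c'=c-\mathbf 1_{\{a=a_i\}}V_{i,a}\beta_i$ is independent of $V_{i,a}$. Both $c$ and $c'$ are centered isotropic Gaussian vectors with variance at most $4N/D$ per coordinate. Each has norm at most $4\sqrt N$, except with probability $e^{-D/2}$. Given such a $c'$, we have $\|V_{i,a}^\top c'\|\le16\sqrt{Nr/D}$, except with probability $e^{-2r}$. Since $\|\beta_i\|\le\sqrt3$, a union bound shows that \eqref{eq:good} fails with probability at most $e^{-r}$, jointly over the matrices and the outcome. By Markov's inequality, (b) fails with probability at most $e^{-r/2}$.

For (c) we may assume that $\dim W=q$. Then $\|P_WV_{i,a}\|=\|\Theta V_{i,a}\|$ for a $q\times D$ matrix $\Theta$ with orthonormal rows. By a volume argument, the set of such matrices has a $\frac12\sqrt{q/D}$-net in operator norm with at most $(1+4\sqrt{D/q})^{qD}\le D^{qD}$ elements. For $\Theta$ in the net, the events $\|\Theta V_{i,a}\|>4\sqrt{q/D}$ are independent, and each has probability at most $e^{-2q}$. For given $\Theta$ and $i$, at least $D^2$ of them occur with probability at most $(|\A|e^{-2q})^{D^2}\le e^{-qD^2}$. The union bound $ND^{qD}e^{-qD^2}$ is less than $1/4$. Outside this event, (a) and the net property give (c). All three properties thus hold together with positive probability.
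\end{proof}

We fix such matrices from now on. The bounds on the $\phi_{i,a}$ and on the overlap of their supports give
\begin{equation}\label{eq:Phi}
\|\Phi\|\lesssim N,\qquad\|D\Phi\|,\ \|D^2\Phi\|,\ \|\nabla U^*\|,\ \|\nabla^2U^*\|\lesssim1.
\end{equation}
For a good outcome, they also give $\|\nabla F^c-\nabla F\|=O(\Lambda^3\sqrt{Nr/D})\le1/100$. Together with Lemma~\ref{lem:chain} and the bound $\|V_{i,a}^\top c\|\le2$, this shows that, for a good outcome and all $p$,
\begin{equation}\label{eq:puzzle}
|\ip c{\Phi(p)}|\lesssim N,\qquad\text{and}\qquad\|\nabla F^c(p)\|<\frac1{100}\ \Longrightarrow\ u_{a_N}(y[N])>N.
\end{equation}

The next lemma is the core of the lower bound. The key $a_N$ carries only $O(r)$ bits, yet finding it takes almost $Nr$ measurements.

\begin{lemma}\label{lem:meas}
Consider a deterministic adaptive procedure with $\lfloor q/2\rfloor$ rounds. In each round it names a guess in $\A$, chooses a vector $\theta\in\R^D$, and receives $\ip\theta c$. The probability that one of its guesses equals $a_N$ is at most $e^{-r/40}$.
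\end{lemma}

\begin{proof}
With each guess $a$, let the procedure also measure $c$ along the first column of $V_{N,a}$. After orthonormalization and padding, we may assume that it measures exactly $q$ orthonormal vectors $\theta_1,\dots,\theta_q$, where $\theta_j$ is a function of the first $j-1$ answers. Let $W_j$ be the span of $\theta_1,\dots,\theta_j$. Say that index $i$ is \emph{exposed at time $j$} if
\[
\|P_{W_j}V_{i,a_i}\|>5\sqrt{q/D}.
\]
No index is exposed at time $0$, and an exposed index stays exposed. By Lemma~\ref{lem:dict}(a), a correct guess makes $N$ exposed at time $q$.

\medskip\noindent\textbf{Step 1: no index can be skipped.} For $2\le i\le N$ and $1\le j\le q$, let $E_{ij}$ be the event that $i$ is exposed at time $j$ and that no index in $\{i-1,i,i+1\}\cap[1,N]$ is exposed at time $j-1$. This event is determined by the keys and the first $j-1$ answers.

Let $\mu$ be the sum of the terms $V_{l,a_l}\beta_l$ of \eqref{eq:c} with $|l-i|\le1$. These are the only terms that involve $a_i$. Let $\PP_0$ be the joint law of the keys and the answers when the procedure is run on $c-\mu$. Under $\PP_0$, the subspace $W_j$ is independent of $a_i$, so Lemma~\ref{lem:dict}(c) gives $\PP_0(E_{ij})\le D^2e^{-r/8}$.

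Given the keys and the earlier answers, $\ip{\theta_l}{\xi}$ has law $\mathcal N(0,N/D)$, because $\theta_l$ is orthogonal to the earlier directions. Put $\mu_l=\sqrt{D/N}\,\ip{\theta_l}{\mu}$. After $j-1$ answers, the density of the true law $\PP$ with respect to $\PP_0$ is
\[
Y=\exp\Big(\sum_{l<j}\big(\mu_lg_l-\tfrac12\mu_l^2\big)\Big),
\]
where, under $\PP_0$, each $g_l$ is standard Gaussian given the keys and the earlier answers. On $E_{ij}$,
\[
\sum_{l<j}\mu_l^2=\frac DN\|P_{W_{j-1}}\mu\|^2\le\frac DN\Big(15\sqrt{3q/D}\Big)^2\le\frac{675\,r}{\Lambda^2}.
\]
The variable $Y^2\exp(-\sum_{l<j}\mu_l^2)=\exp(\sum_{l<j}(2\mu_lg_l-2\mu_l^2))$ has mean one under $\PP_0$. By the Cauchy--Schwarz inequality,
\[
\PP(E_{ij})\le\big(e^{675r/\Lambda^2}\,\PP_0(E_{ij})\big)^{1/2}\le e^{-r/20}.
\]

Suppose that $N$ is exposed at time $q$ and that some $i_0<N$ is not. Let $j$ be the first time at which an index $i>i_0$ is exposed. Then $E_{ij}$ occurs. So, outside an event of probability $Nqe^{-r/20}$, a correct guess implies that all indices are exposed at time $q$.

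\medskip\noindent\textbf{Step 2: exposing all indices is unlikely.} The vector of answers determines $W_q$. By Lemma~\ref{lem:dict}(c), for each such vector there are at most $D^{2(N-1)}$ key sequences for which all indices are exposed. Given the keys, the vector of answers has a density bounded by $(2\pi N/D)^{-q/2}\le D^{q/2}$. For a good outcome it lies in $[-4\sqrt N,4\sqrt N]^q$. Summing over the key sequences and integrating over this cube, we bound the probability of a good outcome with all indices exposed by
\[
\big(D^2e^{-r/8}\big)^{N-1}(64ND)^{q/2}\le e^{-Nr/10}\,e^{2Nr/\Lambda}\le e^{-r/2}.
\]
In total, a correct guess has probability at most $Nqe^{-r/20}+2e^{-r/2}\le e^{-r/40}$.
\end{proof}

\subsection{The hard instances}

We now place $\Phi$ in the manifold and $c$ in the objective. A parameter $b\ge1$ trades the curvature of the former against the gradient of the latter.

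\begin{proposition}\label{prop:hard}
There is $B$ with $\Lambda^3\le B\lesssim1$ such that the following holds. Let $b\ge1$, and let $N,N'\le\K$ be powers of two with $N\ge\Lambda^3$ and $N'\ge2$.
\begin{itemize}
\item[(i)] If $\nu_b\ge BN$ and $bS\ge BN$, then $Q\ge dN/B$. The hard objectives are linear.
\item[(ii)] If $\nu_b\ge BN$, $bS\ge BNN'$ and $T\ge BbN'\sqrt N$, then $Q\ge dNN'/B$.
\item[(iii)] If $\Gamma\ge B$ and $T\ge BN'$, then $Q\ge dN'/B$.
\end{itemize}
\end{proposition}

\begin{proof}
In each case we fix a manifold, draw the objective at random, and show that every deterministic algorithm is unlikely to succeed. Averaging over the seed then covers randomized algorithms. We begin with (ii).

\medskip\noindent\textbf{The instance.} Let $p=(t,y)$ be the variable of the chain of length $N$. Let $p'$ be the variable of a second chain, of length $N'$, whose ingredients we mark with a prime. Define
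\[
\M=\Big\{(p',p,z_0,z):\ z_0=\frac{U^*(Np)}{bN},\quad z=\frac{\Phi(Np)}{bN}\Big\},
\]
and let $x_0$ be its point with $(p',p)=0$. We add free coordinates to bring the dimension of $\M$ to $d$, and coordinates that vanish on $\M$ to bring the ambient dimension to $n$. The objective ignores these coordinates. This requires $n\ge d+1+D$, which follows from $\nu\ge BN$ once $B\ge\Lambda^7$. By \eqref{eq:Phi} and Lemma~\ref{lem:graph}, $\M$ satisfies A1 with a constant $\lesssim N/b$.

Draw the keys $a'_1,\dots,a'_{N'}$ of the second chain independently and uniformly from $\A$. For each $0\le l<N'$, draw an independent outcome for the first chain, with vector $c_l$ and last key $a^{(l)}$. All these outcomes are good with probability at least $1-N'e^{-r/2}$. Choose $1\le R\lesssim1$ such that $\|\Phi\|\le RN$ and, for good outcomes, $|\ip c\Phi|\le RN$. Set
\[
\gamma_l(p)=\vartheta\Big(\frac2Nu_{a^{(l)}}(Ny[N])-1\Big),\qquad\pi_l(z)=C_3\Big(R+b\,\vartheta\big(2-\|z\|/R\big)\ip{c_l}{z}\Big),
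\]
where $C_3$ is an absolute constant chosen below. The objective is
\[
f(p',p,z_0,z)=F'\big(p';\gamma(p),\pi(z)\big)+C_3bz_0.
\]
Here $F'$ is given by the formula \eqref{eq:chain} for the second chain, with $\Pi=2C_3R$. We write $\tilde f(p',p)$ for the value of $f$ at the point of $\M$ above $(p',p)$.

\medskip\noindent\textbf{Regularity.} Assume that all outcomes are good. The gradient of $\gamma_l$ is $O(1)$. So is its Hessian, because $\|y[N]\|\ge1/2$ on its support and the Hessian of $u_a(Ny[N])/N$ has norm at most $9/\|y[N]\|$. The function $\pi_l$ and its first two derivatives are $\lesssim b\sqrt N$ everywhere. On $\M$, we have $\pi_l=C_3(R+\ip{c_l}{\Phi(Np)}/N)\in[0,\Pi]$. With \eqref{eq:reg}, this gives
\begin{equation}\label{eq:freg}
\|\nabla f\|,\ \|\nabla^2f\|\lesssim b\sqrt N\quad\text{on }\R^n,\qquad f(x_0)-\inf_\M f\lesssim N'.
\end{equation}
For the last bound we used that $U$ and $U'$ are minimal at the origin.

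\medskip\noindent\textbf{Critical points.} Assume again that all outcomes are good. The parametrization of $\M$ has a derivative of norm $\lesssim1$, so $\|\nabla\tilde f\|\lesssim\|\grad f\|$. We claim that
\begin{equation}\label{eq:crit}
\|\nabla\tilde f(p',p)\|<\frac1{100}\ \Longrightarrow\ u'_{N'}>0.
\end{equation}
Otherwise Lemma~\ref{lem:chain}, applied to the second chain with $p$ fixed, gives $l<N'$ with $\eta'_l=\lambda'_l=1$ and $\gamma_l(p)<1$. All other $\eta'_j$ vanish at this point, so
\[
\nabla_p\tilde f=C_3\nabla F^{c_l}(Np)-h'_{l+1}\nabla\gamma_l(p).
\]
The last term is $O(1)$. For a large enough $C_3$, this forces $\|\nabla F^{c_l}(Np)\|<1/100$. Then \eqref{eq:puzzle} gives $\gamma_l(p)=1$, a contradiction.

\medskip\noindent\textbf{Queries.} For $0\le l<N'$, let $f_l$ be obtained from $f$ by deleting the terms $F'_i$ with $i>l$ and replacing $\gamma_l$ by $0$. It depends only on $a'_1,\dots,a'_l$, on the outcomes numbered $0,\dots,l-1$, and on $c_l$. The dependence on $c_l$ is affine. Call a point of $\R^n$ \emph{$l$-safe} if
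\[
u_{a^{(l)}}(Ny[N])<0\qquad\text{and}\qquad u'_i<0\ \text{ for all }i>l.
\]
Then $f=f_l$ in a neighborhood of every $l$-safe point.

Run a deterministic algorithm for $N'$ phases of $\lfloor q/2\rfloor$ queries each, answering the queries of phase $l$ with $f_l$. The queries of phase $l$ are independent of $a'_i$ for $i>l$. Each of them therefore has $u'_i\ge0$ with probability at most $e^{-r/8}$. Now condition on $a'_1,\dots,a'_l$ and on the outcomes numbered $0,\dots,l-1$. Each query of phase $l$ is then a linear measurement of $c_l$. It also defines a guess, namely the unique key $a$ with $u_a(Ny[N])\ge0$, or an arbitrary key if there is none. By Lemma~\ref{lem:meas}, the probability that some query of some phase $l$ is not $l$-safe is at most
\[
N'\big(e^{-r/40}+qN'e^{-r/8}\big)\le\frac18.
\]
When all queries are safe, induction shows that this run coincides with the run on $f$, and that all its queries have $u'_{N'}<0$. Conditionally on all outcomes being good, this happens with probability greater than $1/2$. By \eqref{eq:crit}, none of the first $N'\lfloor q/2\rfloor$ queries is then a point of $\M$ with $\|\nabla\tilde f\|<1/100$.

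\medskip\noindent\textbf{Scaling.} Let $\Lambda^2\le B_0\lesssim1$ be large enough to bound all the implicit factors in this proof. We also require that $\lfloor q/2\rfloor\ge dN/B_0$, and that $\|\grad f\|\le1/B_0$ implies $\|\nabla\tilde f\|<1/100$. Put $\rho=\Delta/(B_0^2\epsilon N')$. Replace $\M$ by $\rho\M$, $x_0$ by $\rho x_0$, and $f$ by $B_0\epsilon\rho f(\cdot/\rho)$. The $\epsilon$-critical points of the new problem correspond to the $1/B_0$-critical points of the old one, and the new gap is at most $\Delta$. The new bounds on the gradient, on the Hessian and on the constant in A1 are
\[
B_0^2\,\epsilon b\sqrt N,\qquad\frac{B_0^4\,\epsilon^2bN'\sqrt N}{\Delta},\qquad\frac{B_0^3\,\epsilon NN'}{b\Delta}.
\]
With $B=B_0^4$, the hypotheses of (ii) make them at most $G$, $L$ and $\kappa$, respectively. This proves (ii).

\medskip\noindent\textbf{Proof of (i).} Drop the variable $p'$ and take $f=b(z_0-\ip cz)$, so that $\tilde f(p)=F^c(Np)/N$. For a good outcome, \eqref{eq:freg} holds with $N'=1$, and the Hessian is zero. Each query is a linear measurement of $c$ and defines a guess as above. By \eqref{eq:puzzle}, a query at a point of $\M$ with $\|\nabla\tilde f\|<1/100$ gives the correct guess. Apply Lemma~\ref{lem:meas} and the same scaling with $N'=1$.

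\medskip\noindent\textbf{Proof of (iii).} Take $b=1$ and the smallest power of two $N\ge\Lambda^3$. Use the function $\tilde f$ from (ii) as the objective on the flat manifold $\R^d\times\{0\}$, extended so as to be constant in the other coordinates. Since $N\lesssim1$, the chain rule gives $\|\nabla\tilde f\|,\|\nabla^2\tilde f\|\lesssim1$. An evaluation of $\tilde f$ is an evaluation of $f$ at a known point of $\R^{d+1+D}$, so the query bound is unchanged and no condition on $n$ is needed. After the same scaling, the gradient is at most $B_0^2\epsilon\le G$ and the Hessian is at most $B_0^4\epsilon^2N'/\Delta\le L$.
\end{proof}

It remains to choose $b$, $N$ and $N'$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Choose $C_1$ such that $\Lambda^{C_1}\ge B^6$. Then $\K\ge B^6$ and $\Gamma\ge B$. Put $Z=\K/3$, and write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$.

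\medskip\noindent\textbf{Case 1:} $T\ge\K/B^3$. Proposition~\ref{prop:hard}(iii) with $N'=\lfloor T/B\rfloor_2$ gives $Q\ge d\K/(2B^5)$.

\medskip
In the remaining cases $T<\K/B^3$, so $\max\{\K_1,\K_2\}\ge Z$. By Lemma~\ref{lem:var}, there is $b\ge1$ with
\[
bS\ge Z\qquad\text{and}\qquad\max\{\nu_b,\ T\sqrt{\nu_b}/b\}\ge Z.
\]

\noindent\textbf{Case 2:} $\nu_b\ge Z/(2B)$. Proposition~\ref{prop:hard}(i) with $N=\lfloor Z/(2B^2)\rfloor_2\ge B$ gives $Q\ge dZ/(4B^3)$.

\medskip\noindent\textbf{Case 3:} $\nu_b<Z/(2B)$. Then $T\sqrt{\nu_b}\ge bZ$, and in particular $\sqrt{\nu_b}\ge B^3/3$. Take
\[
N=\lfloor\nu_b/B\rfloor_2\ge B,\qquad N'=\lfloor Z/(B\nu_b)\rfloor_2\ge2.
\]
We have $BN\le\nu_b$, $BNN'\le Z\le bS$ and $BbN'\sqrt N\le bZ/\sqrt{\nu_b}\le T$. Proposition~\ref{prop:hard}(ii) gives $Q\ge dZ/(4B^3)$.

\medskip
In all three cases, $Q\ge d\K/B^6\ge d\K/\Lambda^{C_1}$.
\end{proof}

\begin{remark}
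The proof is unchanged if a query may return one directional derivative instead of a value, because $f=f_l$ near each safe point. A Riemannian gradient amounts to $d$ such queries. Under the conditions of Theorem~\ref{thm:main}, methods that use values and Riemannian gradients therefore need $\Omega(\K/\Lambda^{C_1})$ oracle calls.
\end{remark}

Table~\ref{tab} compares the bounds in the range where the first entries of the minima in \eqref{eq:K} are the smallest.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Objective & Methods of \cite{TMG} & Algorithm~\ref{alg} (tuned)\\
\hline
General & $d(L+\kappa G)\Delta\epsilon^{-2}$ & $d\big[L\Delta\epsilon^{-2}+(\kappa^2GL)^{1/3}\Delta\epsilon^{-5/3}+(\kappa G\Delta)^{2/3}\epsilon^{-4/3}\big]$\\
\hline
Linear & $d\kappa G\Delta\epsilon^{-2}$ & $d(\kappa G\Delta)^{2/3}\epsilon^{-4/3}$\\
\hline
\end{tabular}
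\caption{Orders of the upper bounds on the number of function evaluations, omitting an additive $O(d)$. The middle column uses $L_\M\le L+\kappa G$. Under the conditions of Theorem~\ref{thm:main}, the last column is optimal up to polylogarithmic factors when $\nu\ge\Gamma^2$, $S\le\Gamma^2$ and, in the first row, $S\le T\Gamma$.}
\label{tab}
\end{table}

\section{Conclusions}

We have determined, up to polylogarithmic factors, the worst-case number of function evaluations needed to find a critical point on a known submanifold of positive reach, provided that $d$, $G/\epsilon$ and $\K$ exceed polylogarithmic thresholds. Curvature is cheaper than the constant $L_\M$ suggests, because a method that retains its measurements removes it from the $\epsilon^{-2}$ term. It is not free, even for a linear objective and an algorithm that may evaluate anywhere in the ambient space.

The lower bound is a worst case over manifolds. Its instances are unbounded graphs with $d\ge C_0\Lambda^2$, so it does not determine the complexity on a particular matrix manifold, or in fixed dimension as $\epsilon\to0$. We count only exact evaluations of $f$, and the cost of solving \eqref{eq:model} depends on the manifold. We have not optimized the constants or tested the method numerically. Whether the logarithmic gap can be closed remains open.

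\begin{thebibliography}{99}

\bibitem{BLW} J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{Journal of Applied and Computational Topology}, 3:29--58, 2019.

\bibitem{BAC} N. Boumal, P.-A. Absil and C. Cartis. Global rates of convergence for nonconvex optimization on manifolds. \emph{IMA Journal of Numerical Analysis}, 39(1):1--33, 2019.

\bibitem{Broyden} C. G. Broyden. A class of methods for solving nonlinear simultaneous equations. \emph{Mathematics of Computation}, 19:577--593, 1965.

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume I, pages 317--366. North-Holland, 2001.

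\bibitem{DCJ} N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. In \emph{International Conference on Machine Learning}, 2023.

\bibitem{Federer} H. Federer. Curvature measures. \emph{Transactions of the American Mathematical Society}, 93:418--491, 1959.

\bibitem{Fenwick} P. M. Fenwick. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience}, 24(3):327--336, 1994.

\bibitem{HMT} H. Hamaguchi, N. Marumo and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

\bibitem{SEGA} F. Hanzely, K. Mishchenko and P. Richt\'arik. SEGA: Variance reduction via gradient sketching. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{JB} A. Joseph and A. R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. \emph{IEEE Transactions on Information Theory}, 58(5):2541--2557, 2012.

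\bibitem{LBM} J. Li, K. Balasubramanian and S. Ma. Stochastic zeroth-order Riemannian derivative estimation and optimization. \emph{Mathematics of Operations Research}, 48(2):1183--1211, 2023.

\bibitem{TMG} T. Taminiau, E. Massart and G. N. Grapiglia. Riemannian optimization with finite-difference gradient approximations. arXiv:2601.08751, 2026.

\bibitem{XY} Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

\bibitem{ZLS} H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

\end{thebibliography}

\end{document}
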